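\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\def\mcZ{\mathcal{Z}}
\def\mcR{\mathcal{R}}
\def\mcP{\mathcal{P}}
\def\mcG{\mathcal{G}}
\def\mcS{\mathcal{S}}
\def\mbI{\mathbb{I}}
\def\ev{\mathbb{E}}
\def\pr{\mathbb{P}}

\title{Locally Tuned Distributed Classifiers:\\ How Much Can a Vote Adapt?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed adaptive nearest neighbor classifier of Liu, Xu and Shang adds up one score from each of $m$ machines, but the machines choose their numbers of neighbors jointly. We ask how much adaptivity survives if every machine tunes itself, by any method, and the center only takes the sign of the sum. We determine exactly which families of polynomial rates, indexed by H\"older smoothness, such a vote can attain at the worst query. Each target rate defines an interval of neighbor counts, and the targets are jointly attainable if and only if the union of these intervals has logarithmic length at most $\log m$. For well separated smoothness levels, this means that the factors by which pooling enlarges the effective sample size have product at most $m$. An explicit weighted vote attains every family allowed by the condition. We also show that exactly $K$ successive votes are needed to attain the minimax exponent at $K$ smoothness levels, and that a single vote cannot be fully adaptive for the usual excess risk once $m$ is any positive power of the sample size.
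\end{abstract}

\noindent\textbf{Keywords:} Distributed Learning, Cost of Adaptation, Majority Vote, Binary Classification

\section{Introduction}
A nearest neighbor (NN) classifier can be run on distributed data by letting each machine search its own sample and then adding up the labels found. Let $(X,Y)\sim P$ take values in $[0,1]^d\times\{0,1\}$, let $\eta(x)=\pr(Y=1|X=x)$, and let $f^*(x)=\mbI(\eta(x)\geq 1/2)$ be the Bayes classifier. Suppose that $N$ independent copies of $(X,Y)$ are stored on $m$ machines, in sub-samples $\mcZ_1,\ldots,\mcZ_m$ of sizes $n_1\geq\cdots\geq n_m$. Write $\widehat\eta_{k,j}(x)$ for the mean label of the $k$ points of $\mcZ_j$ closest to a query $x$. The classifier of \citet{lxs} is
\begin{equation}\label{eq:lxs}
\widehat f(x)=\mbI\Big(\sum_{j=1}^m k_j\big[\widehat\eta_{k_j,j}(x)-1/2\big]\geq 0\Big).
\end{equation}
Their algorithm raises $k_1,\ldots,k_m$ in step, and stops when the pooled sum becomes significant or a cap is reached. It adapts to the unknown smoothness of $\eta$, but the center has to inspect the pooled sum at every step.

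Could each machine choose its own $k_j$ instead? It knows $m$ and $N$, so it could tune itself and then undersmooth on purpose, randomize, or combine several values of $k$. The machines could also specialize in different scales. Prediction would then take a single vote, as it does in non-adaptive divide-and-conquer methods. This paper determines what can be achieved in this way, for NN scores and for all others at once.

We use two measures of accuracy. With $\zeta(x)=|\eta(x)-1/2|$, the regret at the query $x$ is $\mcR_x(\widehat f)=2\zeta(x)\pr(\widehat f(x)\neq f^*(x))$. Its average and its supremum,
\[
\mcR(\widehat f)=\int \mcR_x(\widehat f)\,dP_X(x),\qquad \mcR_\infty(\widehat f)=\sup_{x\in\Omega}\mcR_x(\widehat f),
\]
are the usual \emph{regret} (excess risk) and the \emph{worst-query regret}. Here $P_X$ is the law of $X$ and $\Omega$ is its support.

\medskip\noindent\textbf{Notation:} Lebesgue measure is $\lambda$, the Euclidean norm is $\|\cdot\|$, and $B(x,h)$ is a closed ball. For a function $g$, $\|g\|_2$ is its $L^2(P_X)$ norm. The positive constants $c,C$ do not depend on $N$ and may change between lines, and $a\lesssim b$ means $a\leq Cb$. We set $\mathrm{sign}(0)=0$. The minimax exponent at smoothness $\beta$ is denoted by
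\[
r^*(\beta)=\frac{\beta}{2\beta+d}.
\]

\subsection{Related Work}
Under a margin condition with exponent $\alpha$, the minimax regret is of order $N^{-r^*(\beta)(1+\alpha)}$ \citep{at}. A single vote of local NN rules attains optimal rates when it is tuned with knowledge of the smoothness \citep{duan,qiao,ryu}. For one machine, \citet{bals} and \citet{cw21} choose $k$ by a stopping rule in the spirit of \citet{lepski}. \citet{lxs} carry this over to \eqref{eq:lxs}. Their Theorem 1 gives the minimax regret up to a logarithmic factor, for all $(\alpha,\beta)$ at once, provided that the sub-samples are large enough.

The closest negative results concern function estimation. \citet{svz19} show that a particular distributed empirical Bayes method fails to adapt, and they argue that the difficulty is a general one. \citet{svz20} prove that adaptation with the minimal number of transmitted bits is impossible under $L_\infty$ loss, and is possible under $L_2$ loss only with few machines. \citet{cw22} determine how many extra bits adaptation costs, and \citet{kal} give an adaptive method with two rounds of communication. The general lower bounds in this literature limit the length of the messages and leave the center free. Ours leave the messages free and require the center to add them, so neither kind implies the other. A different cost of averaging, super-efficiency, was found by \citet{bds} for isotonic estimators. We know of no earlier description of the rates that votes of arbitrary local classifiers can attain simultaneously.

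Our proofs borrow three ideas. The concentration inequality of \citet{esseen} lets us dispense with moment conditions on the scores. The proof of Theorem~\ref{thm:one} bounds a polynomial one variable at a time, much as \citet{beigel} did to show that low-degree threshold representations of a decision list need exponentially large weights. The proof of Theorem~\ref{thm:regret} uses a hypercube of distributions of the kind in \citet{at}.

\subsection{Our Contribution}
For this summary, think of $m$ machines with $n$ points each, where $m$ and $n$ are powers of $N$.

\textbf{(1) The exact trade-off for one vote.} Suppose that we want worst-query regret $\delta_\beta$ at smoothness $\beta$. Associate with this target the interval $(n\delta_\beta^{d/\beta},\,\delta_\beta^{-2})$. A coordinated procedure meets all targets when \emph{each} interval has logarithmic length at most $\log m$. We prove that one vote meets them if and only if the \emph{union} of the intervals has logarithmic length at most $\log m$. Both statements hold up to factors $N^{o(1)}$.

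The benefit of pooling is therefore a budget to be shared among the smoothness levels. At well separated levels, effective sample sizes $nm^{\gamma_1},\ldots,nm^{\gamma_K}$ with $\gamma_i\geq0$ are attainable exactly when $\gamma_1+\cdots+\gamma_K\leq1$. If $m\leq N^{2/(d+4)}$, no vote achieves an effective sample size polynomially larger than $n$ uniformly over $\beta\in(0,1]$.

\textbf{(2) The number of votes.} If the outcome of each vote is announced before the next is taken, then $K$ votes are necessary and sufficient for the minimax exponent at $K$ smoothness levels. Over an interval of smoothness levels, the loss in the exponent with $R$ votes is of exact order $1/R$.

\textbf{(3) The usual regret.} Whenever $m$ is a positive power of $N$, there are two classes on which no single vote attains both minimax exponents of $\mcR$. So the joint choice of $k_1,\ldots,k_m$ in \citet{lxs} cannot be replaced by any local choice.

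Section~\ref{sec:alg} defines voting classifiers and gives the optimal one. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:num} works through an example, and the Appendix contains the proofs.

\section{Voting Classifiers}\label{sec:alg}
A \emph{vote} is a classifier of the form
\begin{equation}\label{eq:vote}
\widehat f(x)=\mbI\Big(\sum_{j=1}^m T_j(x,\mcZ_j)\geq0\Big),
\end{equation}
where the scores $T_j$ are arbitrary real-valued measurable functions. They may depend on $j$, on all the sub-sample sizes, and on random numbers private to machine $j$. No moments are assumed. Examples are \eqref{eq:lxs} with locally selected $k_j$, weighted majorities of any local classifiers, and plug-in rules based on an average of any local estimators of $\eta$.

An \emph{$R$-vote classifier} takes $R$ votes in turn. The scores in each may depend on the earlier outcomes, and the prediction is a function of the $R$ outcomes. The search of \citet{lxs} is of this kind, since each step compares a pooled sum with two thresholds.

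Let $m=N^{\epsilon+o(1)}$, and suppose that we aim for $\mcR_\infty\leq N^{-r(\beta)+o(1)}$ at every $\beta$ in a set $\mcS\subset(0,1]$, where $r(\beta)>0$. Define the \emph{window} of $\beta$, and the union of all windows, by
\begin{equation}\label{eq:window}
I(\beta)=\Big(1-\epsilon-\frac{d}{\beta}\,r(\beta),\ 2r(\beta)\Big),\qquad U=\bigcup_{\beta\in\mcS}I(\beta).
\end{equation}
A window is empty if its left endpoint is not below its right endpoint. Algorithm 1 depends on the targets only through $U$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Multiscale Weighted Vote}

\smallskip
\textbf{Input:} query $x$, sub-samples $\mcZ_1,\ldots,\mcZ_m$, the exponent $\epsilon$, the set $U$.

\smallskip
\textbf{Machines.} Put $n=\lceil N/(2m)\rceil$ and $J=\{j:n_j\geq n\}$. Each machine in $J$ uses its first $n$ points. The other machines report $T_j=0$.

\smallskip
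\textbf{Scales.} Put $Q=\lceil\sqrt{\log N}\rceil$ and $\tau=(1+\epsilon)/Q$. For $i=0,\ldots,Q$, let
\[
t_i=-\epsilon+i\tau,\qquad k_i=N^{t_i},\qquad h_i=(k_i/n)^{1/d}.
\]
An index $i\geq1$ is \emph{skipped} if $[t_{i-1},t_i]\subset U$. All other indices are \emph{active}. Let $\Lambda_i$ be $\tau$ times the number of skipped indices below $i$.

\smallskip
\textbf{Weights.} Let $\omega\geq0$ be minimal with $|J|N^{-\epsilon+\omega\epsilon/2}\geq(\log N)^{2Q+2}$, and put
\[
w_i=(\log N)^{-i}N^{-(1-\omega)\Lambda_i/2}.
\]

\textbf{Scores.} Machine $j\in J$ reports $T_j=\sum_{i\text{ active}}w_iV_{ij}$, where
\[
V_{ij}=\frac{1}{\sqrt{\min(k_i,1)}}\ \mathrm{sign}\Big(\sum_{l=1}^n(2Y^j_l-1)\,\mbI\big(X^j_l\in B(x,h_i)\big)\Big).
\]

\textbf{Output:} the vote \eqref{eq:vote}.
\end{minipage}}
\end{center}

The windows have a simple meaning. Let $I(\beta)=(u,v)$, and consider a query with $\zeta(x)=N^{-r(\beta)}$. A machine has about $N^u$ neighbors that are sure to lie on the same side of the decision boundary as $x$. It would need about $N^v$ of them to decide alone. Its majority over $N^u$ neighbors therefore has an advantage of only $N^{-(v-u)/2}$ over a coin toss.

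A majority at a coarser scale may be wrong on every machine, so all coarser scales must be discounted by this factor. The discounts from disjoint windows multiply, and the last weight must remain above the noise level $m^{-1/2}$ of the vote. This suggests the condition $\lambda(U)\leq\epsilon$. The main work is to show that no nonlinear score does better.

\section{Asymptotic Properties}\label{sec:theory}
\subsection{Technical Assumptions}
The first three assumptions are those of \citet{lxs}.

\begin{assumption}[Strong density]\label{a:dens}
There are $c_\lambda,r_\lambda>0$ such that $\lambda(\Omega\cap B(x,h))\geq c_\lambda\lambda(B(x,h))$ for $x\in\Omega$ and $0<h<r_\lambda$, and $P_X$ has a density between $c_\lambda$ and $1/c_\lambda$ on $\Omega$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
$|\eta(x)-\eta(x')|\leq C_\beta\|x-x'\|^\beta$ on $\Omega$, where $0<\beta\leq1$.
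\end{assumption}
\begin{assumption}[Margin]\label{a:margin}
$\pr(\zeta(X)<t)\leq C_\alpha t^\alpha$ for $0<t\leq1/2$, where $0\leq\alpha\leq d/\beta$.
\end{assumption}
\begin{assumption}[Sizes]\label{a:size}
$m=N^{\epsilon+o(1)}$ and $n_1=N^{1-\epsilon+o(1)}$ for some $\epsilon\in(0,1)$.
\end{assumption}

Assumption~\ref{a:size} is in force throughout. It allows unequal sizes and puts no lower bound on the smallest one. Let $\mcP(\beta)$ be the class of distributions satisfying Assumptions~\ref{a:dens}--\ref{a:smooth} with given constants, and let $\mcP(\alpha,\beta)$ be the subclass that also satisfies Assumption~\ref{a:margin}. A sequence of classifiers \emph{attains the exponent $r$ at $\beta$} if, for every choice of the constants,
\[
\sup_{P\in\mcP(\beta)}\mcR_\infty(\widehat f)\leq N^{-r+o(1)}.
\]

\subsection{Theoretical Results for One Vote}
\begin{theorem}\label{thm:one}
Let $\mcS\subset(0,1]$ and $r:\mcS\to(0,\infty)$ be arbitrary, and define $U$ by \eqref{eq:window}. There is a vote that attains the exponent $r(\beta)$ at every $\beta\in\mcS$ if and only if
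\[
\lambda(U)\leq\epsilon.
\]
In that case Algorithm 1 is such a vote. It also satisfies $\sup_{\mcP(\alpha,\beta)}\mcR(\widehat f)\leq N^{-r(\beta)(1+\alpha)+o(1)}$ for all $\beta\in\mcS$ and all $\alpha$.
\end{theorem}
See Appendix~\ref{app:one} for the proof. The necessity part uses only the uniform design, one query and $C_\beta=2$. It remains true if the machines share a random seed.

A single window has length at most $\epsilon$ exactly when $r(\beta)\leq r^*(\beta)$. For one value of $\beta$, then, Theorem~\ref{thm:one} gives back the minimax exponent. The exponent $(1-\epsilon)r^*(\beta)$ of one machine has an empty window and costs nothing. The next corollary describes what lies between these two.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] No vote attains $r^*(\beta)$ at two different values of $\beta$. For any given $\beta_0$, some vote attains $r^*(\beta_0)$ at $\beta_0$ and $(1-\epsilon)r^*(\beta)$ at all other $\beta$.
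\item[(b)] Let $\beta_1<\cdots<\beta_K$ satisfy $2(1-\epsilon)[r^*(\beta_{i+1})-r^*(\beta_i)]\geq\epsilon$, and let $\gamma_i\geq0$. A vote can attain $(1-\epsilon+\gamma_i\epsilon)r^*(\beta_i)$ at $\beta_i$ for all $i$ if and only if $\sum_i\gamma_i\leq1$.
\item[(c)] Let $\mcS$ be an interval with endpoints $\underline\beta<\overline\beta$. The largest $\nu$ such that some vote attains $\nu r^*(\beta)$ at all $\beta\in\mcS$ is
\[
\nu=\max\Big\{1-\epsilon,\ \frac{1}{1+2r^*(\overline\beta)-2r^*(\underline\beta)}\Big\}.
\]
For $\mcS=(0,1]$, this is $\max\{1-\epsilon,(d+2)/(d+4)\}$.
\end{enumerate}
\end{corollary}
See Appendix~\ref{app:cor} for the proof.

In part (c), $N^\nu$ is the effective sample size. The first term in the maximum comes from letting one machine adapt and ignoring the rest. The second is what pooling gives with one fixed radius and no adaptation. For a uniform guarantee, no vote improves on the better of these two options.

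\subsection{Theoretical Results for Repeated Votes}
\begin{theorem}\label{thm:rounds}
Let $K\geq2$ and $0<\beta_1<\cdots<\beta_K\leq1$.
\begin{enumerate}
\item[(a)] There is a $K$-vote classifier with $\sup_{\mcP(\beta_i)}\mcR_\infty(\widehat f)\lesssim N^{-r^*(\beta_i)}\log N$ for all $i$.
\item[(b)] Put $\kappa_0=\min\{\epsilon/(9K),\ \min_i[r^*(\beta_{i+1})-r^*(\beta_i)]/4\}$. For all large $N$ and every $(K-1)$-vote classifier, there are an index $i$ and a distribution in $\mcP(\beta_i)$, with uniform design and $C_\beta=2$, for which
\[
\mcR_\infty(\widehat f)\geq2^{-K}N^{-(1-2\kappa_0)r^*(\beta_i)}.
\]
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:rounds} for the proof. Part (b) allows private randomization, as in our definition, but not a shared seed.

Now fix a nondegenerate compact interval of smoothness levels. Apply part (a) to $R$ equally spaced levels, noting that a $\beta$-H\"older function is H\"older of every smaller order. Apply part (b) to $R+1$ equally spaced levels. It follows that with $R$ votes, the smallest possible maximal shortfall from $r^*(\beta)$ over the interval lies between $c/R$ and $C/R$. Hence no fixed number of threshold comparisons gives full adaptivity at every query.

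This is a limit on aggregation, not on the number of messages. A machine could send its statistics at all scales in one message, and the center could then make the comparisons itself.

\subsection{Theoretical Results for the Usual Regret}
The regret $\mcR$ is more forgiving than $\mcR_\infty$. It is large only if $\eta$ is irregular in many places, and a machine may notice this by examining its whole sample. \citet{svz20} exploit this effect under $L_2$ loss. It does not restore full adaptivity for a vote.

\begin{theorem}\label{thm:regret}
Let $0<\beta_1<\beta_2\leq1$ and $0\leq\alpha_2<\alpha_1\leq d/\beta_2$, and suppose that
\[
\epsilon>\frac{d-\alpha_1\beta_1}{2\beta_1+d}.
\]
Put $\varrho=r^*(\beta_1)(1+\alpha_1)$. For suitable fixed constants in Assumptions~\ref{a:dens}--\ref{a:margin}, and for every $\gamma>0$, no vote satisfies both
\[
\sup_{\mcP(\alpha_1,\beta_1)}\mcR(\widehat f)\leq N^{-\varrho+o(1)}\qquad\text{and}\qquad\sup_{\mcP(\alpha_2,\beta_2)}\mcR(\widehat f)\lesssim N^{-\varrho-\gamma}.
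\]
\end{theorem}
See Appendix~\ref{app:regret} for the proof.

So a vote that is optimal on the rougher class gains nothing from the additional smoothness. Given any $\epsilon$, take $\beta_2=1$ and $\alpha_1=d$, then $\beta_1$ close to $1$, and then $\alpha_2$ close to $d$. The condition on $\epsilon$ holds, and the minimax exponent $r^*(1)(1+\alpha_2)$ of the second class exceeds $\varrho$. Every vote therefore loses a power of $N$ on one of the two classes. When the sizes are equal, $\epsilon<2/(2+d)$ and $\beta_1$ is close enough to $1$, both classes are covered by Theorem 1 of \citet{lxs}.

\section{A Numerical Illustration}\label{sec:num}
Let $d=1$ and $\epsilon=0.1$. The levels $\beta=1/4,\,1/2,\,1$ satisfy the separation condition of Corollary~\ref{cor}(b). The exponents below are computed from the theorems; they are not simulation results. In each of the three middle rows, no vote can improve one entry without lowering another.

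\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\beta=1/4$ & $\beta=1/2$ & $\beta=1$\\
\midrule
One machine & 0.150 & 0.225 & 0.300\\
One vote, $(\gamma_i)=(1,0,0)$ & 0.167 & 0.225 & 0.300\\
One vote, $(\gamma_i)=(0,0,1)$ & 0.150 & 0.225 & 0.333\\
One vote, $(\gamma_i)=(1/3,1/3,1/3)$ & 0.156 & 0.233 & 0.311\\
Three votes (minimax) & 0.167 & 0.250 & 0.333\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
A vote of $m$ self-tuned machines has a total gain of $m$ in effective sample size to divide among the smoothness levels, and each further level at which the full gain is wanted costs one more vote. Our characterization concerns exponents and the worst-query regret. For the usual regret we have the upper bounds of Theorem~\ref{thm:one} and the obstruction of Theorem~\ref{thm:regret}, but we have not determined the whole attainable region.

\appendix
\section{Mathematical Proofs}
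All statements below are for sufficiently large $N$.

\subsection{Preliminary Lemmas}
Fix a query and drop it from the notation. We regard the private random numbers of machine $j$ as part of $\mcZ_j$; they do not affect likelihood ratios. Let $P_0$, which may depend on $N$, have a regression function $\eta_0$ with values in $[1/4,3/4]$. Let $P_g$ have the same marginal and the regression function $\eta_0+g$. We write $\pr_g,\ev_g$ when the data come from $P_g$. For fixed $\kappa>0$, let
\[
\mcG_\kappa=\big\{g:\ \|g\|_\infty\leq N^{-\kappa},\ \sqrt{n_1}\|g\|_2\leq N^{-\kappa}\big\}.
\]
No single machine can detect such a perturbation, although the pooled data may. The likelihood ratio on machine $j$ is
\[
L_j=\prod_{l=1}^{n_j}(1+z_l),\qquad z_l=g(X_l^j)\,\frac{Y_l^j-\eta_0(X_l^j)}{\eta_0(X_l^j)(1-\eta_0(X_l^j))}.
\]
Let $L_j^{[p]}$ be the elementary symmetric polynomial of degree $p$ in the $z_l$, so that $L_j=\sum_{p\geq0}L_j^{[p]}$.

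\begin{lemma}\label{lem:lr}
For $g\in\mcG_\kappa$ and any fixed integer $D\geq0$,
\[
\ev_0\Big(L_j-\sum_{p\leq D}L_j^{[p]}\Big)^2\leq C(n_j\|g\|_2^2)^{D+1},\qquad \pr_0\big(|L_j-1|>N^{-\kappa/2}\big)\leq3e^{-cN^{\kappa/2}}.
\]
\end{lemma}
\begin{proof}
Under $P_0$ the $z_l$ are independent and centered, with $|z_l|\leq4N^{-\kappa}$ and $\ev_0z_l^2\leq6\|g\|_2^2$. Hence the $L_j^{[p]}$ are orthogonal and $\ev_0(L_j^{[p]})^2\leq(6n_j\|g\|_2^2)^p/p!$. This gives the first bound.

Since $\sum_l\ev_0z_l^2\leq6N^{-2\kappa}$, Bernstein's inequality shows that $|\sum_lz_l|$ and $\sum_lz_l^2$ are both at most $N^{-\kappa/2}/4$, except with probability $3e^{-cN^{\kappa/2}}$. The second bound follows from $z-z^2\leq\log(1+z)\leq z$ for $|z|\leq1/2$.
\end{proof}

We use the following inequality of \citet{esseen}; see also \citet[Chapter III]{petrov}. If $T_1,\ldots,T_m$ are independent, $T_j'$ is an independent copy of $T_j$, and $\sigma>0$, then for an absolute constant $C$,
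\begin{equation}\label{eq:esseen}
\sup_y\pr\Big(y\leq\sum_jT_j\leq y+\sigma\Big)\leq C\Big(\sum_j\ev\min\{1,(T_j-T_j')^2/\sigma^2\}\Big)^{-1/2}.
\end{equation}
The next lemma says that a perturbation in $\mcG_\kappa$ acts on any sum of scores as a deterministic shift, and that the shift is nearly a polynomial in $g$.

\begin{lemma}\label{lem:shift}
Fix $\kappa,q>0$ and $D\geq1$. Let $S=\sum_jT_j(\mcZ_j)$, and suppose that some closed interval of length $\sigma>0$ contains $S$ with $\pr_0$-probability at least $q$. There are functions $\psi_j(\mcZ_j)\in[-1,1]$ such that, with
\[
\Delta(g)=\sum_j(\ev_g\psi_j-\ev_0\psi_j),
\]
the following hold for all $g,g'\in\mcG_\kappa$.
\begin{enumerate}
\item[(a)] $\sum_j\ev_g\psi_j^2\leq C$ and $|\Delta(g')-\Delta(g)|\leq C\sqrt N\|g'-g\|_2$.
\item[(b)] $|\Delta(g)-\sum_{p=1}^D\Delta_p(g)|\leq C\sqrt N\|g\|_2(\sqrt{n_1}\|g\|_2)^D$. Here $\Delta_p$ is a homogeneous polynomial of degree $p$ on each finite-dimensional space of bounded functions, and $|\Delta_1(f)|\leq C\sqrt N\|f\|_2$ for all bounded $f$.
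\item[(c)] There is a coupling of data $\mcZ^0$ from $P_0$ with data $\mcZ^g$ from $P_g$, not depending on the scores, under which
\[
\pr\big(|S(\mcZ^g)-S(\mcZ^0)-\sigma\Delta(g)|>\sigma/4\big)=o(1).
\]
\end{enumerate}
The constants and the $o(1)$ term depend only on $\kappa$, $q$ and $D$.
\end{lemma}
\begin{proof}
By \eqref{eq:esseen} and Fubini's theorem, there are numbers $c_j$ with
\[
\sum_j\ev_0\min\{1,(T_j-c_j)^2/\sigma^2\}\leq C/q^2.
\]
Let $\psi_j$ be $(T_j-c_j)/\sigma$ clipped to $[-1,1]$. Then $\sum_j\ev_0\psi_j^2\leq C$. Splitting according to whether $|L_j-1|\leq N^{-\kappa/2}$ and using Lemma~\ref{lem:lr}, we get
\begin{equation}\label{eq:e}
e:=\sum_j\ev_0\big[\psi_j^2|L_j-1|\big]\leq CN^{-\kappa/2}+CN\exp(-cN^{\kappa/2})=o(1).
\end{equation}

(a) The first bound follows from \eqref{eq:e}. By the Cauchy--Schwarz inequality, it implies
\begin{equation}\label{eq:cs}
\sum_j\sqrt{n_j}\,(\ev_g\psi_j^2)^{1/2}\leq C\sqrt N.
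\end{equation}
Let $L_j'$ be the likelihood ratio of $P_{g'}$ to $P_g$ on machine $j$. Then
\[
\ev_g(L_j'-1)^2\leq(1+6\|g'-g\|_2^2)^{n_j}-1\leq Cn_j\|g'-g\|_2^2.
\]
Since $\Delta(g')-\Delta(g)=\sum_j\ev_g[\psi_j(L_j'-1)]$, the second bound follows from \eqref{eq:cs}.

(b) Put $\Delta_p(g)=\sum_j\ev_0[\psi_jL_j^{[p]}]$. The remainder is bounded by Lemma~\ref{lem:lr} and by \eqref{eq:cs} at $g=0$. The bound on $\Delta_1$ follows in the same way from $\ev_0(L_j^{[1]})^2\leq6n_j\|g\|_2^2$.

(c) Use a maximal coupling of $\mcZ_j^0$ and $\mcZ_j^g$, independently over $j$. Restricted to the event $E_j$ that they differ, their laws have $\pr_0$-densities $(1-L_j)_+$ and $(L_j-1)_+$. Thus
\[
\sum_j\ev\big[\big(\psi_j(\mcZ_j^0)^2+\psi_j(\mcZ_j^g)^2\big)\mbI(E_j)\big]=e.
\]
Except with probability $e$, therefore, no machine whose samples differ has a clipped score in either sample. In that case
\[
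S(\mcZ^g)-S(\mcZ^0)=\sigma\sum_j\big[\psi_j(\mcZ_j^g)-\psi_j(\mcZ_j^0)\big].
\]
The last sum has mean $\Delta(g)$ and variance at most $2e$. By Chebyshev's inequality, the probability in (c) is at most $33e$.
\end{proof}

In the lower bounds we may assume that every sum of scores has a continuous distribution. To see this, add a private variable, uniform on $[0,a]$, to the first machine's score. For fixed $N$, the $\pr_0$-probability that this changes the outcome tends to zero as $a\downarrow0$. The same is true under $\pr_g$, uniformly over $\mcG_\kappa$, because the likelihood ratio of the full data is at most $2^N$. We choose $a$ so that all outcome probabilities change by $o(1)$.

\begin{lemma}\label{lem:sign}
For each vote and each query there is a functional $F=\mathrm{const}+\Delta$, with $\Delta$ as in Lemma~\ref{lem:shift}, such that for all $g\in\mcG_\kappa$,
\[
\pr_g(\widehat f=1)\geq0.9\ \Longrightarrow\ F(g)\geq\tfrac14,\qquad \pr_g(\widehat f=0)\geq0.9\ \Longrightarrow\ F(g)\leq-\tfrac14.
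\]
\end{lemma}
\begin{proof}
Choose $y_-<y_+$ with $\pr_0(S<y_-)=\pr_0(S>y_+)=0.2$. Apply Lemma~\ref{lem:shift} with $\sigma=y_+-y_-$ and $q=0.6$, and put $F=\Delta+(y_++y_-)/(2\sigma)$.

If $\pr_g(\widehat f=1)\geq0.9$, part (c) gives $\pr_0(S\geq-\sigma\Delta(g)-\sigma/4)>0.8$. Hence $-\sigma\Delta(g)-\sigma/4<y_-$, which says that $F(g)>1/4$. The other implication is symmetric.
\end{proof}

Let $\Gamma=\{l/D:\ l=-D,\ldots,D\}$. By Lagrange interpolation, every polynomial $G$ in one variable of degree at most $D$ satisfies
\begin{equation}\label{eq:poly}
\sup_{|\theta|,|\theta'|\leq\delta}|G(\theta)-G(\theta')|\leq C_D\,\frac{\delta}{b}\,\max_{\theta\in b\Gamma}|G(\theta)|\qquad(0<\delta\leq b).
\end{equation}
The last lemma is used for the upper bound.

\begin{lemma}\label{lem:maj}
Under Assumption~\ref{a:dens}, the variables of Algorithm 1 satisfy $\ev V_{ij}^2\leq C$. If $x\in\Omega$, $h_i\leq1$ and $\eta\geq1/2+\zeta/2$ on $B(x,h_i)\cap\Omega$ for some $\zeta>0$, then
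\[
\ev V_{ij}\geq c\min(1,\sqrt{k_i}\,\zeta).
\]
\end{lemma}
\begin{proof}
Let $Z$ be the number of points in the ball. Then $\ev Z\leq Ck_i$, so $\pr(Z\geq1)\leq C\min(k_i,1)$. This proves the first claim.

Let $\pi_z(\mu)$ be the expected sign of a sum of $z$ independent $\pm1$ variables with mean $\mu$. Differentiating the binomial tail gives
\[
\pi_{2l+1}'(\mu)=(2l+1)\binom{2l}{l}4^{-l}(1-\mu^2)^l,
\]
and $\pi_{2l+2}=\pi_{2l+1}$. Hence $\pi_z(\mu)\geq c\min(1,\sqrt z\,\mu)$ for $\mu\geq0$.

Given $Z$, the variables $2Y-1$ in the ball are independent, with a common mean of at least $\zeta$. Also $\ev Z\geq ck_i$, because $h_i\leq1$. By the Paley--Zygmund inequality, $Z>\ev Z/2$ has probability at least $c\min(k_i,1)$. On this event $Z\geq c\max(k_i,1)$. Therefore
\[
\ev V_{ij}\geq c\sqrt{\min(k_i,1)}\,\min\big(1,\sqrt{\max(k_i,1)}\,\zeta\big),
\]
which is the second claim.
\end{proof}

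\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}
\textbf{Necessity.} Suppose that a vote attains all the exponents although $\lambda(U)>\epsilon$.

\emph{Step 1: finitely many windows.} The windows are open, so finitely many of them have a union of length greater than $\epsilon$. Lower their exponents slightly, keeping this property. Then repeatedly discard a window that is empty or contained in another. We are left with levels $\beta_i$, exponents $0<r_i<r(\beta_i)$ and windows $(u_i,v_i)$, $i=1,\ldots,K$, where both $u_i$ and $v_i$ increase strictly. Put
\[
\ell_1=v_1-u_1,\qquad\ell_i=v_i-\max(u_i,v_{i-1})\quad(i\geq2).
\]
These numbers are positive, and their sum is the length of the union. Fix $\kappa>0$ with
\[
2\kappa<\min(r_1,\ell_1/2,\ldots,\ell_K/2),\qquad 4K\kappa<\sum_i\ell_i-\epsilon.
\]

\emph{Step 2: nested bumps.} Let $P_X$ be uniform on the cube, let $\eta_0=1/2$, and let $x$ be the center of the cube. Put
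\[
\delta_i=N^{-r_i},\qquad h_i=\delta_i^{1/\beta_i},\qquad\phi_i(z)=(1-\|z-x\|/h_i)_+.
\]
Then $h_i^d=N^{u_i-1+\epsilon}$ increases with $i$, and $\delta_i=N^{-v_i/2}$ decreases. Moreover $\|\phi_i\|_2^2\leq Ch_i^d$, and $\phi_i$ has $\beta$-H\"older constant at most $h_i^{-\beta}$ for every $\beta\leq1$. Define
\[
b_1=\delta_1,\qquad b_i=N^{-\max(u_i,v_{i-1})/2-2\kappa}\quad(i\geq2).
\]
For $i\geq2$ we have
\begin{equation}\label{eq:ratio}
b_i\leq N^{-2\kappa}\delta_{i-1},\qquad\delta_i/b_i=N^{-\ell_i/2+2\kappa}<1.
\end{equation}
For every $i$, both $b_i$ and $\sqrt{n_1}\,b_i\|\phi_i\|_2$ are at most $N^{-2\kappa+o(1)}$. So $g_\theta=\sum_i\theta_i\phi_i$ belongs to $\mcG_\kappa$ throughout the box $|\theta_i|\leq b_i$.

Take $F$ from Lemma~\ref{lem:sign} and fix $D>1/\kappa$. By Lemma~\ref{lem:shift}(b), there is a polynomial $G$ of degree at most $D$ with $G(\theta)=F(g_\theta)+o(1)$ uniformly on the box.

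Consider a point $\theta=(0,\ldots,0,\pm\delta_i,\theta_{i+1},\ldots,\theta_K)$ of the box. By \eqref{eq:ratio}, $\sum_{l>i}|\theta_l|\leq\delta_i/2$. Hence $g_\theta$ has $\beta_i$-H\"older constant at most $2$, and $\pm g_\theta(x)\geq\delta_i/2$. The probability of error at $x$ is thus at most $N^{-r(\beta_i)+o(1)}/\delta_i=o(1)$. Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:signs}
\pm G(0,\ldots,0,\pm\delta_i,\theta_{i+1},\ldots,\theta_K)\geq1/5.
\end{equation}

\emph{Step 3: from one scale to the next.} Let $A_i$ be the largest oscillation on $[-\delta_i,\delta_i]$ of the functions
\[
t\mapsto G(0,\ldots,0,t,\theta_{i+1},\ldots,\theta_K),\qquad\theta_l\in b_l\Gamma\ \text{ for }l>i.
\]
By \eqref{eq:signs}, $A_i\geq2/5$. Lemma~\ref{lem:shift}(a) gives $A_1\leq C\delta_1(Nh_1^d)^{1/2}+o(1)$. Since $A_1\geq2/5$, the $o(1)$ term can be absorbed, and
\[
A_1\leq CN^{(\epsilon-\ell_1)/2}.
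\]
Each function in the definition of $A_i$ changes sign on $[-\delta_i,\delta_i]$, so its absolute value at $t=0$ is at most $A_i$. In other words, $|G(\theta)|\leq A_i$ whenever $\theta_1=\cdots=\theta_i=0$ and $\theta_l\in b_l\Gamma$ for all $l>i$. Apply \eqref{eq:poly} in the variable $\theta_{i+1}$ and use \eqref{eq:ratio}:
\[
A_{i+1}\leq CN^{-\ell_{i+1}/2+2\kappa}A_i.
\]
It follows that
\[
2/5\leq A_K\leq CN^{(\epsilon-\sum_i\ell_i)/2+2K\kappa}\to0,
\]
a contradiction.

We needed \eqref{eq:signs} at only a bounded number of points $\theta$. If the machines share a seed, we can therefore fix a value of it for which all the corresponding error probabilities are at most $0.1$, and argue as above.

\medskip\noindent
\textbf{Sufficiency.} Let $\lambda(U)\leq\epsilon$, and use the notation of Algorithm 1. The machines outside $J$ hold fewer than $N/2$ points, so $N/(2n_1)\leq|J|\leq m$. Thus $|J|=N^{\epsilon+o(1)}$ and $n=N^{1-\epsilon+o(1)}$. Since $(\log N)^Q=N^{o(1)}$, we have $\omega\to0$. Also $\Lambda_i\leq\lambda(U)\leq\epsilon$, and so
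\begin{equation}\label{eq:weights}
w_0=1,\qquad w_{i+1}\leq\frac{w_i}{\log N},\qquad w_i\geq\mu_0:=(\log N)^{-Q}N^{-(1-\omega)\epsilon/2}.
\end{equation}

Fix $\beta\in\mcS$, and write $r=r(\beta)$ and $I(\beta)=(u,v)$. Whether or not the window is empty, $v-u\leq\epsilon$. Hence $u>-\epsilon$ and $v\leq2r^*(\beta)<1$. As this holds for every $\beta\in\mcS$, we have $1\notin U$.

Let $P\in\mcP(\beta)$, where we may assume $C_\beta\geq1$. Let $x\in\Omega$ and $\zeta=\zeta(x)$. Call an index $i$ \emph{safe} if $C_\beta h_i^\beta\leq\zeta/2$. The safe indices form an initial segment, and they have $h_i\leq1$. If $t_i\leq u+\tau$, then $h_i^\beta\leq N^{-r+o(1)}$. We can therefore choose $e_N\to0$, with $e_N\geq(\tau+\omega)/2$, such that every $i$ with $t_i\leq u+\tau$ is safe whenever
\begin{equation}\label{eq:margin}
\zeta\geq N^{-r+e_N}.
\end{equation}
Assume \eqref{eq:margin} and, by symmetry, $\eta(x)>1/2$.

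The index $0$ is active and safe. The index $Q$ is active because $1\notin U$, and it is unsafe because $h_Q\geq1$. Let $a$ be the largest active safe index, and let $b$ be the next active index. Since $b$ is unsafe, $t_{b-1}>u$. Since $b$ is active, $[t_{b-1},t_b]$ is not contained in $(u,v)$. Therefore $t_b\geq v=2r$.

All indices strictly between $a$ and $b$ are skipped, so $\ell:=t_{b-1}-t_a=\Lambda_b-\Lambda_a\in[0,1]$. By \eqref{eq:margin},
\[
\sqrt{k_a}\,\zeta\geq N^{(t_a-t_b)/2+e_N}\geq N^{-\ell/2+\omega/2}\geq N^{-(1-\omega)\ell/2}.
\]
Consequently $w_a\min(1,\sqrt{k_a}\,\zeta)\geq w_b\log N$. By Lemma~\ref{lem:maj}, the active indices below $a$ contribute nonnegative means. By the same lemma and \eqref{eq:weights}, those from $b$ onward contribute at least $-Cw_b$ in total. Hence, for $j\in J$,
\[
\ev T_j\geq cw_b\log N-Cw_b\geq\mu_0.
\]
Moreover $\ev T_j^2\leq C$ and $|T_j|\leq2N^{\epsilon/2}$. Bernstein's inequality and the definition of $\omega$ give
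\[
\pr\Big(\sum_jT_j\leq0\Big)\leq\exp\Big(-c|J|\min\{\mu_0^2,\ \mu_0N^{-\epsilon/2}\}\Big)\leq e^{-c\log^2N}.
\]
Queries that violate \eqref{eq:margin} have $\mcR_x\leq2N^{-r+e_N}$. Under Assumption~\ref{a:margin}, their probability is at most $C_\alpha N^{-\alpha(r-e_N)}$. Both upper bounds follow. \qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}
Write $r^*=r^*(\beta)$. Since $r^*d/\beta=1-2r^*$, the window for the target $\nu r^*$ is
\[
\big(2\nu r^*-(\nu-1+\epsilon),\ 2\nu r^*\big).
\]

(a) For $\nu=1$, the windows have length $\epsilon$ and distinct right endpoints, so the union of two is longer than $\epsilon$. For $\nu=1-\epsilon$, they are empty.

(b) The $i$th window has length $\gamma_i\epsilon$, so $\sum_i\gamma_i\leq1$ is sufficient. Conversely, attainability forces each $\gamma_i\leq1$. With $r_i^*=r^*(\beta_i)$, the $i$th window then lies in $(2r_i^*-\epsilon,\,2r_i^*)$. The separation condition makes these intervals disjoint, so $\lambda(U)=\epsilon\sum_i\gamma_i$.

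(c) If $\nu\leq1-\epsilon$, then $U$ is empty. Otherwise $U$ is an interval of length $\nu-1+\epsilon+2\nu[r^*(\overline\beta)-r^*(\underline\beta)]$. Compare this length with $\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:rounds}}\label{app:rounds}
Write $r_i^*=r^*(\beta_i)$.

(a) Put $h_i=N^{-1/(2\beta_i+d)}$, which increases with $i$, and let
\[
W_i=\sum_{j=1}^m\sum_{l=1}^{n_j}(2Y_l^j-1)\,\mbI\big(X_l^j\in B(x,h_i)\big),\qquad\tau_i=(Nh_i^d)^{1/2}\log N=N^{r_i^*}\log N.
\]
Start from $y_{K+1}=1$, and for $i=K,K-1,\ldots,1$ take the vote
\[
y_i=\mbI\big(W_i+(2y_{i+1}-1)\tau_i\geq0\big).
\]
Predict $y_1$. In words, each finer scale overturns the current answer only if it contradicts that answer significantly.

By Bernstein's inequality, $|W_l-\ev W_l|<\tau_l$ for all $l$, except with probability $e^{-c\log^2N}$. Let $P\in\mcP(\beta_i)$, and suppose that $\eta(x)-1/2\geq CN^{-r_i^*}\log N$ with $C$ large. Then $\eta-1/2\geq\zeta(x)/2$ on $B(x,h_i)\cap\Omega$. Hence $\ev W_i\geq cNh_i^d\zeta(x)\geq2\tau_i$, and $\ev W_l\geq0$ for $l<i$. On the event above, $y_i=1$, and then $y_{i-1}=\cdots=y_1=1$. The opposite sign is symmetric, and all remaining queries have $\mcR_x\lesssim N^{-r_i^*}\log N$.

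(b) Let $R=K-1$. Take the uniform design, $\eta_0=1/2$, and the center $x$ of the cube. Some sequence of $R$ outcomes has $\pr_0$-probability at least $2^{-R}$. Fix it, and let $S^{(1)},\ldots,S^{(R)}$ be the sums used along it. The sequence occurs exactly when each of these sums falls on a prescribed side of zero.

Put $q=2^{-R}/(4R)$, and choose $\sigma_t>0$ with $\pr_0(|S^{(t)}|\leq\sigma_t/2)=q$. Lemma~\ref{lem:shift}, with $\kappa=\min(\epsilon/4,r_1^*/2)$, provides functionals $\Delta^{(1)},\ldots,\Delta^{(R)}$, and one coupling serves for all of them. Suppose that
\begin{equation}\label{eq:small}
g\in\mcG_\kappa\qquad\text{and}\qquad|\Delta^{(t)}(g)|\leq1/4\quad\text{for all }t.
\end{equation}
Under the coupling, each $S^{(t)}$ then moves by at most $\sigma_t/2$ with probability $1-o(1)$. So the fixed sequence has $\pr_g$-probability at least $2^{-R}-Rq-o(1)\geq2^{-K}$. We now find such a $g$ for which this sequence gives the wrong prediction.

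Put $A=N^{\kappa_0}$, $h_l=(A^2/N)^{1/(2\beta_l+d)}$ and $\delta_l=h_l^{\beta_l}=N^{-(1-2\kappa_0)r_l^*}$. Let $\phi_l$ be the bump of radius $h_l$ from Appendix~\ref{app:one}. The radii increase with $l$, and the choice of $\kappa_0$ gives
\[
\sqrt N\|\delta_l\phi_l\|_2\leq CA,\qquad\delta_{l+1}\leq A^{-3}\delta_l,\qquad A^{2K}\leq N^{2\epsilon/9}.
\]
The $K-1$ linear forms $z\mapsto\Delta_1^{(t)}(\sum_lz_l\delta_l\phi_l)$ on $\mathbb R^K$ have a common nonzero null vector $z$. Let $i$ maximize $|z_i|A^{-2i}$. Scale $z$ so that $z_i=-1$ if the fixed sequence predicts $1$, and $z_i=1$ otherwise. Then $|z_l|\leq A^{2(l-i)}$ for all $l$. Define
\[
g=\sum_{l\geq i}z_l\delta_l\phi_l.
\]
Since $\sum_{l>i}|z_l|\delta_l\leq\delta_i/2$, the function $g$ has $\beta_i$-H\"older constant at most $2$, and $z_ig(x)\geq\delta_i/2$. Furthermore,
\[
\|g\|_\infty\leq2\delta_1,\qquad\sqrt N\|g\|_2\leq CN^{2\epsilon/9},\qquad\sqrt{n_1}\|g\|_2\leq N^{-\epsilon/4},
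\]
so $g\in\mcG_\kappa$. Because $z$ is a null vector,
\[
|\Delta_1^{(t)}(g)|=\Big|\sum_{l<i}z_l\Delta_1^{(t)}(\delta_l\phi_l)\Big|\leq C/A.
\]
By Lemma~\ref{lem:shift}(b) with $D=1$, we also have $|\Delta^{(t)}(g)-\Delta_1^{(t)}(g)|\leq CN^{2\epsilon/9-\epsilon/4}=o(1)$. Hence \eqref{eq:small} holds, and $\mcR_x(\widehat f)\geq2^{-K}\delta_i$ under $P_g$. \qed

\subsection{Proof of Theorem \ref{thm:regret}}\label{app:regret}
Suppose that a vote satisfies both bounds. The condition on $\epsilon$ says that $(2+\alpha_1)r^*(\beta_1)>1-\epsilon$. Choose $r'>r^*(\beta_1)$, and then $r<r^*(\beta_1)$, so close to $r^*(\beta_1)$ that
\begin{equation}\label{eq:params}
(2+\alpha_1)r>1-\epsilon,\quad\ \alpha_2r'\leq\alpha_1r,\quad\ \alpha_1r+r'<\varrho+\gamma,\quad\ 2r'+rd/\beta_1>1.
\end{equation}
Put $\delta=N^{-r}$, $\delta'=N^{-r'}$ and $\rho=\delta^{\alpha_1/d}$. Then $\rho\to0$ and $\delta\leq\rho^{\beta_2}$.

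\emph{Step 1: the distributions.} Divide $[0,\rho]^d$ into $M$ equal cubes of side $h\in[\delta^{1/\beta_1},2\delta^{1/\beta_1}]$. Let $H_1,\ldots,H_M$ be the concentric closed cubes of side $h/2$, and let $H$ be their union. Put $O=\{z\in[0,1]^d:\|z\|_\infty\geq2\rho\}$, and let $P_X$ be uniform on $H\cup O$. Then $P_X(H)$ is of order $\delta^{\alpha_1}$.

Assumption~\ref{a:dens} holds with constants depending only on $d$. Indeed, $O$ is a union of boxes with sides at least $1/2$. A ball centered in $H$ has a fixed fraction of its volume in the center's own cube if its radius is at most $2\sqrt d\,h$. It has a fixed fraction in $H$ if its radius is between this and $C\rho$, and in $O$ if its radius is between $C\rho$ and $1/2$, for a large constant $C$.

Let $\eta_0=1/2$ on $H$ and $\eta_0(z)=1/2+\|z\|_\infty^{\beta_2}/4$ on $O$. For $s\in\{-1,1\}^M$, put $g_s=2\delta\sum_ls_l\mbI_{H_l}$. We claim that
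\[
P_{\theta\mbI_H+g_s}\in\mcP(\alpha_1,\beta_1)\quad\text{for }|\theta|\leq\delta,\qquad P_{\pm\delta'\mbI_H}\in\mcP(\alpha_2,\beta_2).
\]
For smoothness, note that each regression function is $\beta_2$-H\"older on $O$ and constant on each $H_l$. Distinct cubes are at least $h/2$ apart. Their values differ by at most $4h^{\beta_1}$ in the first family, and they agree in the second. A point $z\in O$ is at distance at least $\|z\|_\infty/2$ from $H$, and its value differs from those on $H$ by at most $\|z\|_\infty^{\beta_2}/4+3\delta\leq4\|z\|_\infty^{\beta_2}$.

For the margin condition, the part of $O$ where $\zeta<t$ has probability at most $Ct^{d/\beta_2}\leq Ct^{\alpha_1}\leq Ct^{\alpha_2}$. On $H$ we have $\zeta\geq\delta$ in the first family and $\zeta=\delta'$ in the second, while $P_X(H)\leq C\delta^{\alpha_1}\leq C(\delta')^{\alpha_2}$. This proves the claim. By the first inequality in \eqref{eq:params}, all these perturbations, and also the functions $\theta\mbI_H$, lie in $\mcG_\kappa$ for some $\kappa>0$. Fix $D>1/\kappa$.

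\emph{Step 2: a query at which the vote succeeds.} The regret is $o(\delta P_X(H))$ on the first family and $o(\delta'P_X(H))$ on the second. So the error probability, averaged over $x\in H$, tends to zero uniformly over both families. Average also over uniform $s$, and apply Markov's inequality. We obtain a query $x\in H$ with two properties:
\begin{itemize}
\item its error probability is at most $0.1$ under both perturbations $\pm\delta'\mbI_H$;
\item for at least half of all $s$, its error probability is at most $0.1$ under all the perturbations $\theta\mbI_H\pm g_s$ with $\theta\in\delta\Gamma$.
\end{itemize}
Let $F$ be the functional of Lemma~\ref{lem:sign} for this query.

\emph{Step 3: a random pattern moves $F$ no more than one cube can.} We show that for $|\theta|\leq\delta$,
\begin{equation}\label{eq:walsh}
\ev_s\big[F(\theta\mbI_H+g_s)-F(\theta\mbI_H)\big]^2\leq CNh^d\delta^2.
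\end{equation}
Take $P_{\theta\mbI_H}$ as the reference distribution, with inner product $\langle\cdot,\cdot\rangle$ on functions of $\mcZ_j$. Let $L_s$ be the likelihood ratio of $P_{\theta\mbI_H+g_s}$ on machine $j$. Then
\[
\langle L_s-1,L_{s'}-1\rangle=\Big(1+p\sum_ls_ls_l'\Big)^{n_j}-1,\qquad p=\frac{4\delta^2P_X(H_1)}{1/4-\theta^2}\leq Ch^d\delta^2.
\]
Expand $L_s-1=\sum_{E\subset\{1,\ldots,M\}}\xi_E\prod_{l\in E}s_l$. The last display shows that the functions $\xi_E$ are orthogonal, and that $\langle\xi_E,\xi_E\rangle$ is the Walsh coefficient at $E$ of $(1+p\sum_ls_l)^{n_j}-1$.

Powers of $\sum_ls_l$ have nonnegative Walsh coefficients. With $y=n_jp$, the coefficient in question is therefore at most the corresponding coefficient of
\[
e^{y\sum_ls_l}-1=\prod_l(\cosh y+s_l\sinh y)-1.
\]
Here $My\leq Cn_1\delta^{2+\alpha_1}\leq1$. The coefficient is at most $ye^{My}\leq3y$ if $E\neq\emptyset$, and at most $e^{My^2/2}-1\leq y$ if $E=\emptyset$. By Parseval's identity in $s$ and Bessel's inequality,
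\[
\ev_s\langle\psi_j,L_s-1\rangle^2=\sum_E\langle\psi_j,\xi_E\rangle^2\leq3n_jp\,\langle\psi_j,\psi_j\rangle.
\]
The difference in \eqref{eq:walsh} is the sum over $j$ of the terms $\langle\psi_j,L_s-1\rangle$. Minkowski's inequality and \eqref{eq:cs} now give \eqref{eq:walsh}.

\emph{Step 4: the contradiction.} By \eqref{eq:walsh} and Markov's inequality, one of the sign patterns from Step 2 also satisfies
\[
|F(\theta\mbI_H\pm g_s)-F(\theta\mbI_H)|\leq C\delta\sqrt{Nh^d}\qquad\text{for all }\theta\in\delta\Gamma.
\]
By Lemma~\ref{lem:sign}, the two values $F(\theta\mbI_H\pm g_s)$ have opposite signs. Hence $|F(\theta\mbI_H)|\leq C\delta\sqrt{Nh^d}$ on $\delta\Gamma$. By Lemma~\ref{lem:shift}(b), the function $\theta\mapsto F(\theta\mbI_H)$ is within $o(1)$ of a polynomial of degree at most $D$ on $[-\delta,\delta]$. Lemma~\ref{lem:sign} and \eqref{eq:poly} then yield
\[
\tfrac12\leq F(\delta'\mbI_H)-F(-\delta'\mbI_H)\leq C\delta'\sqrt{Nh^d}+o(1).
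\]
The right side tends to zero by the last inequality in \eqref{eq:params}. \qed

\end{document}
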